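\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,parskip}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cond}{cond}
\newcommand{\one}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem*{example*}{Example}
\numberwithin{equation}{section}

\title{\Large\textbf{Ultrametric minorants of inverse Laplacians:\\ a tight logarithmic bound}}
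\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Let $M$ be an $n\times n$ grounded Laplacian, that is, a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. We construct $\mathcal O(\log^2 n)$ strictly ultrametric matrices, each at most $M^{-1}$ in the positive semidefinite order, whose average is at least $M^{-1}/\mathcal O(\log n)$. The constants do not depend on the entries of $M$. We also prove that no average of ultrametric matrices below $M^{-1}$, however many are used, improves on the order $\log n$ for the five-point Laplacian of the square grid. This gives a tight counterpart, for electrical energy, of the tree approximation theorems for distances and congestion. As a consequence, every grounded Laplacian has a preconditioner with condition number $\mathcal O(\log n)$ that consists of $\mathcal O(\log^2 n)$ ultrametric matrix-vector multiplications.

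\section{Introduction}

An ultrametric matrix describes the electrical behavior of a tree. Its quadratic form is the energy needed to send prescribed currents from the leaves to the root. This explains a theorem of Mart\'inez, Michon, and San Mart\'in~\cite{mms}, reproved by Nabben and Varga~\cite{nv}, which says that a strictly ultrametric matrix is the inverse of a diagonally dominant Stieltjes matrix. Much of the theory collected by Dellacherie, Mart\'inez, and San Mart\'in~\cite{dms} explores how far this link to inverse M-matrices extends. On the computational side, Hofmann and Oertel~\cite{ho} show how to multiply an ultrametric matrix by a vector in linear time, and they propose this operation as a building block for iterative methods. Its reach is limited by the fact that the converse of the theorem in~\cite{mms} fails as soon as there are three rows.

This article determines how much of the converse survives if we allow averages. Let $M\in\R^{n\times n}$ be a \emph{grounded Laplacian}, by which we mean a symmetric positive definite matrix with nonpositive off-diagonal entries and nonnegative row sums. We call an ultrametric matrix $U$ an \emph{ultrametric minorant} of $M^{-1}$ if $U\preceq M^{-1}$. Such a matrix is a tree that never overestimates the energy of a flow in the network of $M$. In Theorem~\ref{thm:main}, we construct $k=\mathcal O(\log^2 n)$ ultrametric minorants with
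\begin{equation}\label{eq:intro}
\frac{1}{\mathcal O(\log n)}\,M^{-1}\;\preceq\;\frac1k\,(U_1+\dots+U_k)\;\preceq\;M^{-1}.
\end{equation}
No assumption on the graph or on the range of its weights is needed. In Theorem~\ref{thm:lower}, we show that on the square grid every average of ultrametric minorants loses a factor $\Omega(\log n)$. So the worst-case loss for such averages is $\Theta(\log n)$.

The closest results concern other ways of measuring the cost of a flow. Fakcharoenphol, Rao, and Talwar~\cite{frt}, improving on Bartal~\cite{bartal}, approximate distances by random trees with the optimal loss $\mathcal O(\log n)$. R\"acke~\cite{raecke} obtains the same loss for congestion. Englert and R\"acke~\cite{er} extend tree-based oblivious routing to $\ell_p$-norms. Their result bounds the cost of a routing and does not express the optimal energy through the trees. For quadratic forms, single trees have been studied as support tree preconditioners by Gremban, Miller, and Zagha~\cite{gmz} and by Maggs et al.~\cite{mmprw}. A single tree, however, loses a factor $\Omega(n)$ on a cycle. This follows from the bound of Rabinovich and Raz~\cite{rr}, because resistances and distances on a cycle agree up to a factor of two. At the other extreme, the all minors matrix tree theorem~\cite{chaiken} writes $M^{-1}$ exactly as a sum of ultrametric matrices of rank one, with one summand for each spanning forest with two components. We know of no published bound of the form~\eqref{eq:intro} for general networks. Our contribution is structural. Approximate inverses of a different shape, such as those of Lee, Peng, and Spielman~\cite{lps}, can be applied faster than ours.

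Several of our tools are borrowed. Bounding the gradients of a heat kernel by its entropy is a known method, used for example by Benjamini, Duminil-Copin, Kozma, and Yadin~\cite{bdky}. To our knowledge, it is also the mechanism behind the optimal localization bound for electrical flows of Gurel-Gurevich, Nachmias, and Sachdeva~\cite{gns}, which sharpens the one of Schild, Rao, and Srivastava~\cite{srs}. Passing to disjointly supported functions through random smooth cutoffs is in the spirit of Lee and Naor~\cite{ln} and of Lee, Oveis Gharan, and Trevisan~\cite{lot}. We use the packing iteration of Garg and K\"onemann~\cite{gk} and matrix multiplicative weights as in Arora and Kale~\cite{ak}. Two further ideas keep the loss at a single logarithm. We run the heat flow with respect to the dual prices of a packing problem, so that all time scales share one entropy budget. We then remove the overlaps in the packing at only constant cost, by giving priority to the functions of larger amplitude.

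\textbf{Outline.} Section~\ref{sec:basic} explains how functions with disjoint supports give rise to ultrametric minorants. In Section~\ref{sec:one}, we find one minorant that is good on average for a given family of vectors. Section~\ref{sec:average} combines such minorants to prove~\eqref{eq:intro} and applies the result to linear systems. Section~\ref{sec:lower} contains the matching lower bound.

It remains to fix some notation. We write $A\preceq B$ if $B-A$ is positive semidefinite, $\one_S$ for the indicator vector of a set $S$, and $|\cdot|$ for both cardinality and Euclidean norm. Vectors are identified with functions on their index sets. A family of sets is \emph{laminar} if any two members are nested or disjoint. The symbol $\log$ denotes the binary logarithm, and we assume $n\ge2$ throughout.

\section{Basic properties of ultrametric minorants}\label{sec:basic}

We use the terminology of~\cite{mms} in the form given in~\cite{ho}.

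\begin{definition}
A nonnegative symmetric matrix $U=[u_{ij}]$ is \emph{ultrametric} if $u_{ij}\ge\min\{u_{ik},u_{kj}\}$ for all $i,j,k$. In particular, $u_{ii}\ge u_{ik}$. It is \emph{strictly ultrametric} if, in addition, $u_{ii}>u_{ik}$ for all $k\ne i$.
\end{definition}

The following description is well known, see~\cite{nv,dms}.

\begin{lemma}\label{lem:laminar}
A matrix $U$ is ultrametric if and only if $U=\sum_{S\in\mathcal S}w_S\one_S\one_S^\top$ for a laminar family $\mathcal S$ of nonempty sets and weights $w_S>0$.
\end{lemma}
\begin{proof}
Let $U$ be ultrametric and $s\ge0$. Then $u_{ij}>s$ defines an equivalence relation on $\{i:u_{ii}>s\}$. The classes for all $s$ form a laminar family, and integration over $s$ gives the representation. Conversely, the members of a laminar family that contain $k$ form a chain. Those that also contain $i$ and those that also contain $j$ are two final segments of this chain. Every set in the shorter segment contains both $i$ and $j$, so $u_{ij}\ge\min\{u_{ik},u_{kj}\}$.
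\end{proof}

For computations, we rely on Corollaries 2.5 and 3.2 of Hofmann and Oertel~\cite{ho}.

\begin{theorem}\label{thm:ho}
An ultrametric matrix $U\in\R^{n\times n}$ can be encoded as a tree with $\mathcal O(n^2)$ operations. Afterwards, each product of $U$ with a vector takes $\mathcal O(n)$ operations.
\end{theorem}

From now on, $M=[m_{ij}]\in\R^{n\times n}$ is a grounded Laplacian. Its network has the vertex set $W=\{0,1,\dots,n\}$ of size $N=n+1$. The conductances are $c_{ij}=-m_{ij}$ for distinct $i,j\ge1$ and $c_{i0}=c_{0i}=\sum_{j\ge1}m_{ij}$. This network is connected because $M$ is nonsingular. Its Laplacian $L$ is given by the energy
\[
\En(f)=f^\top Lf=\sum_{\{i,j\}\subset W}c_{ij}\big(f(i)-f(j)\big)^2,
\]
and $M$ arises from $L$ by deleting row and column $0$.

A \emph{demand} is a family $x=(x_i)_{i\in W}$ of vectors in some $\R^d$ with $\sum_ix_i=0$. For $f\colon W\to\R$ and $S\subset W$, we put
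\[
x(f)=\sum_{i\in W}f(i)\,x_i\qquad\text{and}\qquad x(S)=x(\one_S).
\]
The \emph{Gram matrix} of $x$ is $X=[x_i^\top x_j]_{i,j=1}^n$, and every positive semidefinite $n\times n$ matrix arises in this way. The \emph{energy} of $x$ is $R(x)=\tr(XM^{-1})$. If $u\colon W\to\R^d$ solves $Lu=x$ in each coordinate, then
\begin{equation}\label{eq:energy}
R(x)=\sum_{i\in W}x_i^\top u(i)=\sum_{\{i,j\}\subset W}c_{ij}\,|u(i)-u(j)|^2,
\end{equation}
as we see by normalizing $u(0)=0$. Note that $x(f)=0$ for constant $f$. Accordingly, we read the quotient $|x(f)|^2/\En(f)$ as zero in this case.

\begin{lemma}\label{lem:levels}
Let $\varphi_1,\dots,\varphi_p\colon W\to[0,\infty)$ have pairwise disjoint supports. Their level sets define an ultrametric minorant $U$ of $M^{-1}$ such that every demand $x$ with Gram matrix $X$ satisfies
\[
\tr(XU)\ \ge\ \frac12\sum_{k=1}^p\frac{|x(\varphi_k)|^2}{\En(\varphi_k)}.
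\]
\end{lemma}
\begin{proof}
For $\min\varphi_k<s<\max\varphi_k$, let $S_{k,s}=\{i:\varphi_k(i)>s\}$ and
\[
F_k(s)=\sum_{i\in S_{k,s},\ j\notin S_{k,s}}c_{ij}\big(\varphi_k(i)-\varphi_k(j)\big).
\]
This number is positive because the network is connected. All integrals in this proof are over the stated range of $s$. Let $S'_{k,s}$ be the one of the two sets $S_{k,s}$ and $W\setminus S_{k,s}$ that avoids the vertex $0$, and define
\begin{equation}\label{eq:U}
U=\frac12\sum_{k=1}^p\int\frac{\one_{S'_{k,s}}\one_{S'_{k,s}}^\top}{F_k(s)}\,ds.
\end{equation}
The integrands are piecewise constant, so this is a finite sum.

The sets $S_{k,s}$ form a laminar family. Those that contain $0$ form a chain, and so do their complements. If $A$ and $B$ are members with $0\in B\setminus A$, then $A\subset B$ or $A\cap B=\emptyset$. So $A$ is disjoint from $W\setminus B$ or contained in it. The sets $S'_{k,s}$ are therefore laminar as well, and $U$ is ultrametric by Lemma~\ref{lem:laminar}.

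We have $x(S'_{k,s})=\pm x(S_{k,s})$, $x(\varphi_k)=\int x(S_{k,s})\,ds$, and $\En(\varphi_k)=\int F_k(s)\,ds$. The Cauchy--Schwarz inequality gives
\[
|x(\varphi_k)|^2\le\En(\varphi_k)\int\frac{|x(S_{k,s})|^2}{F_k(s)}\,ds,
\]
which is the claimed bound on $\tr(XU)$.

To prove $U\preceq M^{-1}$, extend a vector $z\in\R^n$ to a scalar demand and solve $Lu=z$. Then $z(S)=\sum_{i\in S,j\notin S}c_{ij}(u(i)-u(j))$ for every $S$, and hence
\[
\frac{z(S_{k,s})^2}{F_k(s)}\le\sum_{i\in S_{k,s},\ j\notin S_{k,s}}c_{ij}\,\frac{(u(i)-u(j))^2}{\varphi_k(i)-\varphi_k(j)}.
\]
A pair $\{i,j\}$ occurs on the right for a set of levels $s$ of length $|\varphi_k(i)-\varphi_k(j)|$. Since the supports are disjoint, this length is positive for at most two indices $k$. Integration and~\eqref{eq:energy} give $z^\top Uz\le\En(u)=z^\top M^{-1}z$.
\end{proof}

\begin{example*}
For the cycle on $0,1,2,3$ with unit conductances and the single function $\varphi=(0,1,2,1)$, we obtain
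\[
M^{-1}=\frac14\begin{bmatrix}3&2&1\\2&4&2\\1&2&3\end{bmatrix}
\qquad\text{and}\qquad
U=\frac14\begin{bmatrix}1&1&1\\1&2&1\\1&1&1\end{bmatrix}.
\]
The matrix $M^{-1}$ is not ultrametric. The minorant $U$ recovers half the energy of every vector $z$ with $z_1=z_3$ and none of the energy of $(1,0,-1)^\top$.
\end{example*}

\section{Constructing one minorant}\label{sec:one}

We fix a demand $x\neq0$. Our aim is to find disjointly supported functions for which the sum in Lemma~\ref{lem:levels} is at least $R(x)/\mathcal O(\log n)$. We first solve a relaxed problem in which the functions may overlap. For a function $h\colon W\to[0,\infty)$, define
\[
\val(h)=\frac{|x(h)|^2}{\En(\sqrt h)},
\]
again with value zero for constant $h$. We have $\val(th)=t\val(h)$ for $t>0$. For a probability vector $\mu$ on $W$, we regard $\mu(h)=\sum_i\mu_ih(i)$ as the price of $h$. The next lemma is the source of the logarithmic loss.

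\begin{lemma}\label{lem:entropy}
For every positive probability vector $\mu$ on $W$, there is a nonconstant function $h\ge0$ with
\[
\val(h)\ge\frac{R(x)}{4\ln N}\,\mu(h).
\]
\end{lemma}
\begin{proof}
Let $D=\diag(\mu_i:i\in W)$ and $\Delta=D^{-1}L$. This operator is self-adjoint for the inner product $\langle f,g\rangle_\mu=f^\top Dg$. Let $0=\lambda_0<\lambda_1\le\dots\le\lambda_n$ be its eigenvalues and $\psi_0,\dots,\psi_n$ corresponding orthonormal eigenfunctions. We have $x(\psi_0)=0$, and $u=\sum_{a\ge1}\psi_a\,x(\psi_a)/\lambda_a$ solves $Lu=x$. So~\eqref{eq:energy} reads
\[
R(x)=\sum_{a=1}^n\frac{|x(\psi_a)|^2}{\lambda_a}.
\]
Put $t_\ell=2^\ell/(2\lambda_n)$ for $\ell=0,\dots,J$, where $J$ is the first index with $t_J\lambda_1\ge1/4$. For each $v\in W$, we take implicit steps of the heat flow,
\[
h_{-1,v}=\one_{\{v\}}/\mu_v\qquad\text{and}\qquad h_{\ell,v}=(I+t_\ell\Delta)^{-1}h_{\ell-1,v}.
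\]
The matrix $(I+t\Delta)^{-1}=(D+tL)^{-1}D$ has positive entries for $t>0$, since $D+tL$ is an irreducible Stieltjes matrix. It also preserves $\mu(\cdot)$. So $h_{\ell,v}>0$ and $\mu(h_{\ell,v})=1$ for $\ell\ge0$.

We first bound the numerators from below. With $g_\ell(\lambda)=\prod_{b=0}^\ell(1+t_b\lambda)^{-1}\ge e^{-2t_\ell\lambda}$, we have $h_{\ell,v}=\sum_ag_\ell(\lambda_a)\psi_a(v)\psi_a$. For each $a\ge1$, there is an $\ell$ with $1/4\le t_\ell\lambda_a\le1/2$, and $se^{-4s}\ge1/16$ on this interval. Orthonormality therefore gives
\begin{equation}\label{eq:num}
\sum_{\ell=0}^Jt_\ell\sum_{v\in W}\mu_v\,|x(h_{\ell,v})|^2=\sum_{a=1}^n|x(\psi_a)|^2\sum_{\ell=0}^Jt_\ell\,g_\ell(\lambda_a)^2\ge\frac{R(x)}{16}.
\end{equation}

For the denominators, let $\Ent(h)=\sum_i\mu_ih(i)\ln h(i)$. This is nonnegative if $\mu(h)=1$, and $\Ent(h_{-1,v})=\ln(1/\mu_v)$. Write $h=h_{\ell,v}$, so that $h_{\ell-1,v}-h=t_\ell\Delta h$. Convexity of $s\ln s$ yields
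\begin{align*}
\Ent(h_{\ell-1,v})-\Ent(h)&\ge t_\ell\,\langle\Delta h,1+\ln h\rangle_\mu\\
&=t_\ell\sum_{\{i,j\}}c_{ij}\big(h(i)-h(j)\big)\big(\ln h(i)-\ln h(j)\big)\ \ge\ 4t_\ell\,\En(\sqrt h).
\end{align*}
The last step uses $(s-s')(\ln s-\ln s')\ge4(\sqrt s-\sqrt{s'})^2$, which is the Cauchy--Schwarz inequality for $\int_{s'}^sr^{-1/2}\,dr$. The entropies telescope, and we obtain
\begin{equation}\label{eq:den}
\sum_{\ell=0}^Jt_\ell\sum_{v\in W}\mu_v\,\En\big(\sqrt{h_{\ell,v}}\big)\le\frac14\sum_{v\in W}\mu_v\ln\frac1{\mu_v}\le\frac{\ln N}4.
\end{equation}
By~\eqref{eq:num} and~\eqref{eq:den}, a function $h_{\ell,v}$ of largest value has the required property.
\end{proof}

Since the lemma holds for all prices, we can use it to build a fractional packing.

\begin{lemma}\label{lem:packing}
There are $p\le3N\log N$ nonconstant functions $h_1,\dots,h_p\ge0$ with
\[
\sum_{k=1}^ph_k(i)\le1\ \text{ for all }i\in W\qquad\text{and}\qquad\sum_{k=1}^p\val(h_k)\ge\frac{R(x)}{12\log N}.
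\]
\end{lemma}
\begin{proof}
Start with weights $\omega_i=1$ and repeat the following step while $\sum_i\omega_i<N^2$. In step $k$, let $\mu^k$ be the probability vector proportional to $\omega$. Take a function $f_k$ from Lemma~\ref{lem:entropy} for $\mu^k$, scale it so that $\max f_k=1$, and multiply each $\omega_i$ by $1+f_k(i)$.

Step $k$ multiplies the total weight by $1+\mu^k(f_k)\le2$, so the total stays below $2N^2$. Since $1+s\ge2^s$ on $[0,1]$, we always have
\[
\sum_kf_k(i)\le\log\omega_i\le\log(2N^2)\le3\log N.
\]
Every step adds one to at least one of these $N$ sums, so there are at most $3N\log N$ steps. By the end, the total weight has grown by a factor of at least $N$. This gives $\sum_k\mu^k(f_k)\ge\ln N$, and hence $\sum_k\val(f_k)\ge R(x)/4$. Now put $h_k=f_k/(3\log N)$.
\end{proof}

It remains to remove the overlaps. Cutting one function off along the boundary of another creates energy, which can be very large if the second function varies on a much finer scale. We therefore always cut the function of smaller amplitude. The new energy can then be charged to the function that has priority.

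\begin{lemma}\label{lem:round}
Let $h_1,\dots,h_p\ge0$ be nonconstant functions with $\sum_kh_k\le1$. There are random functions $\varphi_1,\dots,\varphi_p\ge0$, always with pairwise disjoint supports, such that
\[
\Ex\sum_{k=1}^p\frac{|x(\varphi_k)|^2}{\En(\varphi_k)}\ \ge\ \frac1{864}\sum_{k=1}^p\val(h_k).
\]
\end{lemma}
\begin{proof}
Define the amplitudes $a_k=x(h_k)/\En(\sqrt{h_k})\in\R^d$ and renumber so that $|a_1|\ge\dots\ge|a_p|$. With $\Lambda=\sum_k\val(h_k)$, we have
\begin{equation}\label{eq:Lambda}
\Lambda=\sum_ka_k^\top x(h_k)=\sum_k|a_k|^2\,\En(\sqrt{h_k}).
\end{equation}
Let $\sigma_1,\dots,\sigma_p>0$ be independent, with $\sigma_k^2$ uniform on $(0,4)$. Writing $[s]=\min\{1,\max\{0,s\}\}$, we define functions on $W$ by
\begin{gather*}
\chi_k=\big[\sqrt{h_k}/\sigma_k-1\big],\qquad\beta_k=\big[\sqrt{h_k}/\sigma_k-2\big],\\
Y_k=\frac{1-\chi_k}{1-h_k/8},\qquad Z_k=\prod_{l<k}Y_l,\qquad\varphi_k=\beta_kZ_k.
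\end{gather*}
If $\varphi_l(i)>0$, then $\chi_l(i)=1$, and so $Z_k(i)=0$ for all $k>l$. The supports are thus disjoint.

We begin with the expectations. For $s\ge1$, the event $\sqrt{h_k(i)}/\sigma_k>s$ has probability $h_k(i)/(4s^2)$. Integration over $[1,2]$ and $[2,3]$ gives
\[
\Ex\chi_k=h_k/8\qquad\text{and}\qquad\Ex\beta_k=h_k/24.
\]
So $\Ex Y_k=\Ex Z_k=1$, and independence yields
\begin{equation}\label{eq:mean}
\Ex\varphi_k=h_k/24.
\end{equation}
Since $\prod_l(1-h_l/8)\ge7/8$, we have $0\le Z_k\le8/7$ and $\Ex Z_k^2\le8/7$. From $0\le\chi_k\le1$, we also get $\Var Y_k\le(h_k/8)/(1-h_k/8)\le h_k/7$.

Next, we estimate the differences along a fixed pair $\{i,j\}$. We abbreviate $\nabla f=f(i)-f(j)$ and $d_k=(\nabla\sqrt{h_k})^2$, and $\|\cdot\|$ denotes the $L^2$-norm of a random variable. The derivative of $s\mapsto[s/\sigma_k-1]$ is $1/\sigma_k$ if $s/2<\sigma_k<s$ and zero otherwise. Since $\sigma_k$ has density $\sigma/2$ on $(0,2)$, this derivative has second moment $\frac12\ln2\le\frac12$ for each $0<s\le1$. For $s\mapsto[s/\sigma_k-2]$, the second moment is $\frac12\ln\frac32\le\frac14$. Integrating between $\sqrt{h_k(j)}$ and $\sqrt{h_k(i)}$ with Minkowski's inequality, we find
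\[
\|\nabla\chi_k\|^2\le d_k/2\qquad\text{and}\qquad\|\nabla\beta_k\|^2\le d_k/4.
\]
Furthermore, $|\nabla Y_k|\le\frac87|\nabla\chi_k|+\frac{64}{49}|\Ex\nabla\chi_k|$, which implies
\[
\|\nabla Y_k\|^2\le\big(\tfrac{120}{49}\big)^2\|\nabla\chi_k\|^2\le3d_k.
\]
The increment
\[
\nabla Z_{k+1}-\nabla Z_k=\big(Y_k(i)-1\big)\nabla Z_k+Z_k(j)\,\nabla Y_k
\]
has mean zero given $\sigma_1,\dots,\sigma_{k-1}$, so it is orthogonal to $\nabla Z_k$. By independence,
\[
\|\nabla Z_{k+1}\|^2\le\big(1+\tfrac27h_k(i)\big)\|\nabla Z_k\|^2+7d_k.
\]
As $\nabla Z_1=0$, $\sum_kh_k(i)\le1$, and $7e^{2/7}\le10$, we conclude that $\|\nabla Z_k\|^2\le10\sum_{l<k}d_l$. Finally, $\nabla\varphi_k=Z_k(i)\nabla\beta_k+\beta_k(j)\nabla Z_k$ and $\Ex\beta_k^2\le h_k/24$ give
\[
\|\nabla\varphi_k\|^2\le\tfrac47\,d_k+\tfrac56\,h_k(j)\sum_{l<k}d_l.
\]
Here the order of the amplitudes comes into play. Since $|a_k|\le|a_l|$ for $l<k$ and $\sum_kh_k(j)\le1$, we obtain
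\[
\sum_k|a_k|^2\|\nabla\varphi_k\|^2\le\tfrac47\sum_k|a_k|^2d_k+\tfrac56\sum_l|a_l|^2d_l\sum_{k>l}h_k(j)\le\tfrac32\sum_k|a_k|^2d_k.
\]
We multiply by $c_{ij}$, sum over all pairs, and use~\eqref{eq:Lambda} to arrive at
\begin{equation}\label{eq:second}
\Ex\sum_k|a_k|^2\,\En(\varphi_k)\le\tfrac32\Lambda.
\end{equation}
For every real $\tau$, completing the square shows that
\[
\frac{|x(\varphi_k)|^2}{\En(\varphi_k)}\ge2\tau\,a_k^\top x(\varphi_k)-\tau^2|a_k|^2\,\En(\varphi_k).
\]
By~\eqref{eq:Lambda}, \eqref{eq:mean}, and~\eqref{eq:second}, the sum of the right-hand sides has expectation at least $(\tau/12-3\tau^2/2)\Lambda$. The choice $\tau=1/36$ proves the lemma.
\end{proof}

Algorithm~\ref{algo:one} puts these steps together. We set $\alpha_0=2^{16}\log N$ and make no attempt to optimize the constant.

\begin{algorithm}[ht]
\caption{Minorant Construction}\label{algo:one}
\begin{algorithmic}[1]
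\Require grounded Laplacian $M$ and positive semidefinite $X\ne0$ in $\R^{n\times n}$
\Ensure ultrametric $U\preceq M^{-1}$ with $\tr(XU)\ge\tr(XM^{-1})/\alpha_0$
\State $x\gets$ a demand with Gram matrix $X$
\State $h_1,\dots,h_p\gets$ the packing from Lemma~\ref{lem:packing}
\Repeat
\State $\varphi_1,\dots,\varphi_p\gets$ a fresh sample from Lemma~\ref{lem:round}
\State $\Gamma\gets\sum_k|x(\varphi_k)|^2/\En(\varphi_k)$
\Until{$\Gamma\ge2R(x)/\alpha_0$}
\State \Return the matrix $U$ in~\eqref{eq:U}
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
For a grounded Laplacian $M$ and a positive semidefinite matrix $X\ne0$, Algorithm~\ref{algo:one} stops after at most $\alpha_0$ samples in expectation. It returns an ultrametric minorant $U$ of $M^{-1}$ with $\tr(XU)\ge\tr(XM^{-1})/\alpha_0$.
\end{theorem}
\begin{proof}
The properties of the output follow from Lemma~\ref{lem:levels}. The same lemma shows that every sample satisfies $\Gamma\le2\tr(XU)\le2R(x)$. Lemmas~\ref{lem:packing} and~\ref{lem:round} give $\Ex\Gamma\ge R(x)/(10368\log N)\ge4R(x)/\alpha_0$. If $\pi$ is the probability that a sample is accepted, then $\Ex\Gamma\le2R(x)/\alpha_0+2\pi R(x)$. Hence $\pi\ge1/\alpha_0$.
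\end{proof}

\section{Averaging and fast preconditioning}\label{sec:average}

Theorem~\ref{thm:one} controls a single trace. To control all directions at once, Algorithm~\ref{algo:all} applies it repeatedly and puts most weight on the directions that have been served least so far.

\begin{algorithm}[ht]
\caption{Ultrametric Averaging}\label{algo:all}
\begin{algorithmic}[1]
\Require grounded Laplacian $M=[m_{ij}]\in\R^{n\times n}$
\Ensure strictly ultrametric minorants $U_1,\dots,U_k$ of $M^{-1}$
\State $k\gets\lceil4\alpha_0\ln N\rceil$
\State $A_0\gets0$
\For{$t=1,\dots,k$}
\State $U'_t\gets$ the output of Algorithm~\ref{algo:one} for $X=M^{1/2}\exp(-A_{t-1})M^{1/2}$
\State $A_t\gets A_{t-1}+M^{1/2}U'_tM^{1/2}$
\State $U_t\gets\frac12U'_t+\frac14\diag(1/m_{ii}:i=1,\dots,n)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every grounded Laplacian $M\in\R^{n\times n}$, Algorithm~\ref{algo:all} returns $k=\mathcal O(\log^2n)$ strictly ultrametric matrices with $U_t\preceq M^{-1}$ for all $t$ and
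\[
\frac1k\sum_{t=1}^kU_t\ \succeq\ \frac1{2^{19}\log(n+1)}\,M^{-1}.
\]
\end{theorem}
\begin{proof}
Put $P_t=M^{1/2}U'_tM^{1/2}$ and $\Phi_t=\tr\exp(-A_t)$. Theorem~\ref{thm:one} says that $0\preceq P_t\preceq I$ and $\tr(\exp(-A_{t-1})P_t)\ge\Phi_{t-1}/\alpha_0$. Since $e^{-s}\le1-s/2$ on $[0,1]$, we have $\exp(-P_t)\preceq I-P_t/2$. The Golden--Thompson inequality $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric matrices now gives
\[
\Phi_t\le\tr\big(\exp(-A_{t-1})\exp(-P_t)\big)\le\Big(1-\frac1{2\alpha_0}\Big)\Phi_{t-1}.
\]
It follows that $\exp(-\lambda_{\min}(A_k))\le\Phi_k\le n\exp(-k/(2\alpha_0))$, and the choice of $k$ implies
\[
\lambda_{\min}(A_k)\ge\frac k{2\alpha_0}-\ln n\ge\frac k{4\alpha_0}.
\]
So the average of the matrices $U'_t$ is at least $M^{-1}/(4\alpha_0)$, and that of the matrices $U_t$ is at least $M^{-1}/(8\alpha_0)$.

Adding a positive diagonal matrix makes an ultrametric matrix strictly ultrametric. Diagonal dominance gives $M\preceq2\diag(m_{ii})$, and hence $\frac12\diag(1/m_{ii})\preceq M^{-1}$. This shows that $U_t\preceq M^{-1}$.
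\end{proof}

By Lemma~\ref{lem:laminar}, the theorem can be read as a flow-cut theorem for electrical networks. There are $\mathcal O(\log^2n)$ laminar families of weighted cuts such that, for all vectors $z$ simultaneously, $\sum_Sw_Sz(S)^2$ is within a factor $\mathcal O(\log n)$ of the least energy of a flow that routes $z$ to the ground.

The entries of $M$ do not affect these bounds. They do enter our bound on the construction time. We count exact real arithmetic operations, comparisons, evaluations of elementary functions, uniform random numbers, and eigendecompositions of symmetric matrices as steps, and we do not analyze rounding errors.

\begin{corollary}
In this model, the expected number of steps of Algorithm~\ref{algo:all} is polynomial in $n$ and $\log\cond(M)$.
\end{corollary}
\begin{proof}
There are $\mathcal O(\log^2n)$ calls of Algorithm~\ref{algo:one}. Each draws $\mathcal O(\log n)$ samples in expectation and uses Lemma~\ref{lem:entropy} at most $3N\log N$ times. Each use compares $N(J+1)$ explicit functions, so it suffices to bound $J$. The prices in Lemma~\ref{lem:packing} lie between $N^{-2}$ and $1$. By interlacing, the smallest positive eigenvalue of $L$ is at least $\lambda_{\min}(M)$. The largest is at most $\tr L=\tr M+\one^\top M\one\le2n\lambda_{\max}(M)$. So $\lambda_n/\lambda_1\le2N^3\cond(M)$ and $J=\mathcal O(\log(n\cond(M)))$.
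\end{proof}

Once the trees are available, the multiplication of~\cite{ho} serves as a preconditioner for systems that have no ultrametric structure themselves. A diagonal scaling even removes the assumption on the row sums.

\begin{corollary}\label{cor:precond}
Let $A\in\R^{n\times n}$ be symmetric positive definite with nonpositive off-diagonal entries. There are a positive diagonal matrix $D$ and a sum $B$ of $\mathcal O(\log^2n)$ strictly ultrametric matrices with
\[
\frac1{\mathcal O(\log n)}\,A^{-1}\preceq DBD\preceq A^{-1}.
\]
If $A$ has nonnegative row sums, we may take $D=I$. After preprocessing, a product with $DBD$ takes $\mathcal O(n\log^2n)$ operations.
\end{corollary}
\begin{proof}
The inverse of $A$ is nonnegative, so $d=A^{-1}\one$ is positive. With $D=\diag(d_i)$, the matrix $M=DAD$ has row sums $d_i$ and is a grounded Laplacian. We apply Theorem~\ref{thm:main} to $M$, or to $A$ itself if its row sums are nonnegative, and use $A^{-1}=DM^{-1}D$. The operation count follows from Theorem~\ref{thm:ho}.
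\end{proof}

With this preconditioner, the standard bound for conjugate gradients~\cite[Chapter~11]{gvl} gives relative error $\varepsilon$ in the $A$-norm after $\mathcal O(\sqrt{\log n}\,\log(2/\varepsilon))$ iterations.

\section{A matching lower bound}\label{sec:lower}

The logarithm in Theorem~\ref{thm:main} is already necessary for the Poisson problem on a square. In this section, $m=2^q$ with $q\ge6$, $n=m^2$, and $V=\{1,\dots,m\}^2$. The matrix $M$ is the \emph{five-point Laplacian} on $V$, with diagonal entries $4$ and an entry $-1$ for each pair of neighbors. Let $E$ be the set of grid edges with both ends in $V$, so that $|E|\le2n$. For $S\subset V$, let $b(S)$ be the number of edges of $E$ that are cut by $S$.

We test minorants against a matrix that gives equal weight to many scales. Let $r$ run through the powers of two with $\sqrt m\le r\le m$. For each such $r$, partition $V$ into $n/r^2$ squares $Q$ of side length $r$. Let $z_Q$ equal $r^{-2}$ on the left half of $Q$, $-r^{-2}$ on the right half, and zero elsewhere. We write $z_Q(S)=z_Q^\top\one_S$ and put
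\[
X=\sum_r\sum_Qr^2\,z_Qz_Q^\top.
\]

\begin{lemma}\label{lem:test}
We have $\tr(XM^{-1})\ge2^{-15}\,n\log n$. Moreover, every $S\subset V$ satisfies
\[
\one_S^\top X\one_S\le4\,b(S)^2\qquad\text{and}\qquad\one_S^\top X\one_S\le\frac{2\,|S|\,b(S)}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
Let $H$ be the left half of a square $Q$ of side length $r$, and let $u(v)$ be the grid distance from $v$ to $\mathbb Z^2\setminus H$. The number $u^\top Mu$ is the sum of the squared differences of $u$ over all edges of $\mathbb Z^2$, so $u^\top Mu\le4|H|=2r^2$. At least $r^2/8$ points of $H$ have $u\ge r/8$, so $z_Q^\top u\ge r/64$. It follows that
\[
z_Q^\top M^{-1}z_Q\ge\frac{(z_Q^\top u)^2}{u^\top Mu}\ge2^{-13}.
\]
Each scale thus contributes at least $2^{-13}n$ to the trace, and there are at least $q/2=\frac14\log n$ scales.

Now fix $S$. Write $b=b(S)$ and let $b_Q$ count the cut edges inside $Q$. We claim that
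\begin{equation}\label{eq:iso}
|z_Q(S)|\le\min\{1,b_Q/r\}^2.
\end{equation}
This is clear if $b_Q\ge r$. Otherwise, $Q$ has an uncut row and an uncut column. Every uncut row meets every uncut column, so all of them lie on the same side of the cut. Each point of $Q$ on the other side lies in a cut row and a cut column, and there are at most $b_Q^2$ such points. As the entries of $z_Q$ sum to zero, this proves~\eqref{eq:iso}.

For fixed $r$, we have $\sum_Qb_Q\le b$. So~\eqref{eq:iso} bounds $\sum_Qr^2z_Q(S)^2$ both by $rb$ and by $b^4/r^2$. We use the first bound for $r\le b$ and the second for $r>b$. The two geometric series add up to at most $2b^2+\frac43b^2\le4b^2$.

For the last inequality, note that $r|z_Q(S)|\le|S|/r$ by definition and $r|z_Q(S)|\le b_Q$ by~\eqref{eq:iso}. Hence $\sum_Qr^2z_Q(S)^2\le|S|\,b/r$, and $\sum_r1/r\le2/\sqrt m$.
\end{proof}

Every scale contributes $\Omega(n)$ to $\tr(XM^{-1})$. We now show that a minorant collects only $\mathcal O(n)$ from all scales together. The reason is that the different chains of a laminar family have to share the edges of the grid.

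\begin{lemma}\label{lem:budget}
There is an absolute constant $C$ such that every ultrametric minorant $U$ of $M^{-1}$ satisfies $\tr(XU)\le Cn$.
\end{lemma}
\begin{proof}
Write $U=\sum_{S\in\mathcal S}w_S\one_S\one_S^\top$ as in Lemma~\ref{lem:laminar}. Orient the edges arbitrarily, let $G\in\R^{E\times V}$ be the signed incidence matrix, and put $\delta_S=G\one_S$. Since $G^\top G\preceq M$, we have $GUG^\top\preceq GM^{-1}G^\top\preceq I$. In other words,
\begin{equation}\label{eq:bessel}
\sum_{S\in\mathcal S}w_S\,(y^\top\delta_S)^2\le|y|^2\qquad\text{for all }y\in\R^E.
\end{equation}

We use a heavy path decomposition of $\mathcal S$. The parent of a member is its smallest proper superset in $\mathcal S$, if there is one. Link a set to its parent if it contains more than half of the parent's elements. No parent is linked to two children, so the links partition $\mathcal S$ into chains. Let $T_K$ be the largest set of the chain $K$. The sets $T_K$ that contain a given point are nested, and their sizes at least double from one to the next. Therefore,
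\begin{equation}\label{eq:heavy}
\sum_K|T_K|\le n(1+\log n).
\end{equation}
For $S\in K$, we split $b(S)=b_{\rm in}(S)+b_{\rm out}(S)$, where $b_{\rm in}(S)$ counts the edges from $S$ to $T_K\setminus S$ and $b_{\rm out}(S)$ those from $S$ to $V\setminus T_K$.

We say that an edge \emph{belongs} to $K$ if it has both ends in $T_K$ and is cut by a member of $K$. No edge belongs to two chains $K\ne K'$. Indeed, their largest sets would intersect, so we may assume $T_{K'}\subsetneq T_K$. A set $S\in K$ that cuts the edge meets $T_{K'}$ without containing it. Then $S\subsetneq T_{K'}\subsetneq T_K$, which forces $T_{K'}\in K$, a contradiction.

Choose independent uniform signs $\epsilon_K$. If an edge $e$ belongs to $K$, put $y_e=\epsilon_K\delta_S(e)$, where $S$ is any member of $K$ that cuts $e$. This does not depend on the choice of $S$, because $K$ is a chain. On all other edges, put $y_e=0$. For $S\in K$, the number $y^\top\delta_S$ is a linear combination of the signs in which $\epsilon_K$ has the coefficient $b_{\rm in}(S)$. Taking expectations in~\eqref{eq:bessel}, we obtain
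\begin{equation}\label{eq:in}
\sum_{S\in\mathcal S}w_S\,b_{\rm in}(S)^2\le|E|\le2n.
\end{equation}

To treat the other edges, fix a chain $K$ and an integer $j\ge1$. Suppose that some member of $K$ has $b_{\rm out}\ge j$, and let $S_0$ be the smallest one. Let $y$ agree with $\delta_{S_0}$ on $j$ edges from $S_0$ to $V\setminus T_K$ and vanish elsewhere. Then $|y|^2=j$, and $y^\top\delta_S=j$ for every $S\in K$ that contains $S_0$. By~\eqref{eq:bessel}, the members of $K$ with $b_{\rm out}\ge j$ have total weight at most $1/j$. Summing over $j\le2n$ gives
\begin{equation}\label{eq:out}
\sum_{S\in K}w_S\,b_{\rm out}(S)\le1+\ln(2n).
\end{equation}

Every $S\in\mathcal S$ satisfies $b(S)\le2b_{\rm in}(S)$ or $b(S)\le2b_{\rm out}(S)$. We apply the first bound on $\one_S^\top X\one_S$ from Lemma~\ref{lem:test} in the first case and the second bound in the second case. Together with~\eqref{eq:heavy}, \eqref{eq:in}, and~\eqref{eq:out}, this yields
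\begin{align*}
\tr(XU)&\le16\sum_{S\in\mathcal S}w_S\,b_{\rm in}(S)^2+\frac4{\sqrt m}\sum_K|T_K|\sum_{S\in K}w_S\,b_{\rm out}(S)\\
&\le32n+4n\,\frac{(1+\log n)(1+\ln(2n))}{n^{1/4}}.
\end{align*}
The last fraction is bounded by an absolute constant.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $M\in\R^{n\times n}$ be the five-point Laplacian on a square of side length $2^q\ge64$. If a convex combination of ultrametric minorants of $M^{-1}$ is at least $M^{-1}/\alpha$ for some $\alpha>0$, then $\alpha\ge c\log n$.
\end{theorem}
\begin{proof}
Let $\overline U$ be the convex combination. Since $X$ is positive semidefinite, Lemmas~\ref{lem:test} and~\ref{lem:budget} give
\[
\frac{2^{-15}\,n\log n}\alpha\le\frac{\tr(XM^{-1})}\alpha\le\tr(X\overline U)\le Cn.\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:tradeoff}
Let $M$ be as in Theorem~\ref{thm:lower}. If a sum $B$ of $k$ ultrametric matrices satisfies $M^{-1}/\kappa\preceq B\preceq M^{-1}$, then $k\kappa\ge c\log n$.
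\end{corollary}
\begin{proof}
The summands are positive semidefinite, so each is a minorant of $M^{-1}$. Their average is at least $M^{-1}/(k\kappa)$.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} determine the worst-case loss for averages of ultrametric minorants up to a constant factor. They do not show that $\log^2n$ summands are necessary. Nor do they show that the condition number in Corollary~\ref{cor:precond} is optimal, since an average can lie far below $M^{-1}$ in all directions at once. By Corollary~\ref{cor:tradeoff}, a bounded condition number requires $\Omega(\log n)$ ultrametric summands on the grid. Whether polylogarithmically many always suffice for a bounded condition number is a question we leave open.

\end{document}
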